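\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\leak}{leak}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The Asymptotic Distribution of Feasible GLS in Multivariate Regression with Gaussian Errors When the VAR Order Is Proportional to the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract:} We derive the limit distribution of the Cochrane--Orcutt estimator of the slopes in a system of $N$ regressions when the order $p$ of the VAR fitted to the residuals diverges and $p/T\to b<1/(N+1)$. The number of equations is fixed. The errors are stationary Gaussian with geometrically decaying autocovariances and a nonsingular spectrum, and the regressors are a short-memory linear process independent of the errors. The estimator is asymptotically a weighted average of OLS and infeasible GLS plus independent Gaussian noise. The weight and the relative size of the noise depend only on $(N,b)$, and the estimator is efficient if and only if $b=0$. For every $b>0$, the usual Wald statistic is not pivotal and its limiting size can be arbitrarily close to one. Iterating to convergence and dividing by a factor simulated from white noise restores the chi-squared limit.

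\section{Introduction}

Economists use feasible generalized least squares (FGLS) in the hope that estimating the dependence in the errors costs nothing in large samples. For systems of equations, Moriya and Noda (2025), building on Nagakura (2024), justify this when the errors follow a vector autoregression (VAR) of fixed order. Their Prais--Winsten and Cochrane--Orcutt (CO) estimators have the limit distribution of GLS, and their Wald statistics are asymptotically chi-squared. In their simulations, however, these tests over-reject heavily when the fitted VAR is large relative to the sample size $T$.

The fitted VAR must also be large if FGLS is to be robust to autocorrelation of unknown form, since its order $p$ must then diverge. Amemiya (1973) shows that FGLS remains efficient when $p$ grows slowly. The classical theory of long autoregressions, due to Berk (1974) and Lewis and Reinsel (1985), uses conditions such as $p^2/T\to0$ or $p^3/T\to0$. Under such conditions $p$ disappears from the limit distribution. The cost of estimating the error covariance then appears only in higher-order expansions, as in Rothenberg (1984).

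For kernel-based tests, Kiefer, Vogelsang and Bunzel (2000) and Kiefer and Vogelsang (2005) address the analogous problem by holding the bandwidth at a fixed fraction of $T$. Sun and Kaplan (2012) propose an $F$ approximation in the same spirit for VAR estimates of a long-run variance. These studies concern standard errors, which involve the spectrum at frequency zero. In FGLS the fitted VAR enters the point estimate itself, and it does so at every frequency. Moreover, when $p$ is proportional to $T$, the smallest singular value of the normalized matrix of lagged errors tends to zero (Onatski and Kargin, 2024), so the sample moments cannot be treated as a small perturbation of their expectations.

In this paper, we obtain the limit distribution of the CO slope estimator for every $b=\lim p/T<1/(N+1)$, with $N$ fixed, Gaussian short-memory errors and strictly exogenous stationary regressors. For $b>1/(N+1)$ the estimator does not exist. The result is
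\[
\text{CO}\;\approx\;\lambda\cdot\text{OLS}+(1-\lambda)\cdot(\text{GLS}+\text{independent noise}).
\]
Neither $\lambda$ nor the variance of the noise relative to that of GLS depends on the dynamics of the errors or of the regressors. Both vanish exactly when $b=0$, so $p=o(T)$ is necessary and sufficient for efficiency. We also derive the limit of the Wald statistic and a corrected test that is valid over the whole range of $b$. To our knowledge, the distribution of FGLS slopes has not previously been derived for $b>0$. The extra noise resembles that found by El Karoui et al.\ (2013) for M-estimators with many regressors. Their design has independent rows, whereas ours has of the order of $T^2$ entries generated by $T$ observations.

Section 2 presents the model and the results. Section 3 works out a benchmark design and explains how to simulate the correction. Section 4 concludes. The proofs are in the Appendix.

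\section{Model and Test}

\subsection{The Model}

Consider the system
\begin{equation}
Y_t=\alpha_0+X_t\beta_0+e_t,\qquad t=1,\dots,T,
\end{equation}
where $Y_t$ is $N\times1$ and $X_t$ is $N\times K$. A block-diagonal $X_t$ gives the model of Moriya and Noda (2025). We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$, and $z_t^\circ=z_t-T^{-1}\sum_sz_s$ for a demeaned series.

\begin{assumption}
The process $e_t$ is stationary and Gaussian with mean zero. Its autocovariances $\Gamma(h)=\ex e_{t+h}e_t'$ decay geometrically, and $f(\omega)=\sum_h\Gamma(h)e^{\ii h\omega}$ is positive definite for every $\omega$.
\end{assumption}

\begin{assumption}
$\operatorname{vec}X_t=\mu+\sum_{j\ge0}\Xi_j\eta_{t-j}$, where $\sum_j\|\Xi_j\|<\infty$ and the $\eta_t$ are i.i.d.\ with mean zero and finite fourth moments, independent of $\{e_t\}$. The matrix $M_X=\ex(X_t-\ex X_t)'(X_t-\ex X_t)$ is positive definite.
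\end{assumption}

\begin{assumption}
$N$ and $K$ are fixed, $p\to\infty$, and $p/T\to b\in[0,1/(N+1))$.
\end{assumption}

Assumption 1 covers all stable and invertible Gaussian VARMA errors with a nonsingular innovation covariance. Let $f_v$ be the spectral density of $X_tv$, and define symmetric matrices $\mathcal I$ and $\mathcal J$ by
\[
v'\mathcal Iv=\int\tr(f^{-1}f_v),\qquad v'\mathcal Jv=\int\tr(ff_v).
\]
The infeasible GLS and the OLS slope estimators have asymptotic variances $V_G=\mathcal I^{-1}$ and $V_O=M_X^{-1}\mathcal JM_X^{-1}\ge V_G$.

Put $n=T-p$. For a series $z_1,\dots,z_T$, regress $z_t$ on $z_{t-1},\dots,z_{t-p}$ over $p<t\le T$. Denote the coefficients by $\wh\Phi_j$ and the residuals by $\wh\varepsilon_t$, with $\wh\varepsilon_t=0$ for other $t$. Set $\wh A_0=I_N$, $\wh A_j=-\wh\Phi_j$, $\wh A(\omega)=\sum_{j=0}^p\wh A_je^{\ii j\omega}$, $\wh\Omega=n^{-1}\sum_t\wh\varepsilon_t\wh\varepsilon_t'$, and
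\begin{equation}\label{fit}
\wh f^{-1}(\omega)=\wh A(\omega)^*\wh\Omega^{-1}\wh A(\omega),\qquad
\gamma_s=\frac{\sqrt T}{n}\sum_{j=0}^p\wh A_j'\wh\Omega^{-1}\wh\varepsilon_{s+j}\quad(1\le s\le T).
\end{equation}

\begin{theorem}
Under Assumptions 1 and 3, there are finite constants $c_1$ and $c_2$, depending only on $(N,b)$, with the following properties.
\begin{itemize}
\item[(i)] If the $z_t$ are i.i.d.\ $\mathcal N(0,I_N)$, then
\[
\wh c_1:=\frac1N\sum_{j=0}^p\tr(\wh A_j'\wh\Omega^{-1}\wh A_j)\overset{p}{\to}c_1,\qquad
\wh c_2:=\frac1N\sum_{s=1}^T\|\gamma_s\|^2\overset{p}{\to}c_2 .
\]
If $b=0$, then $c_1=c_2=1$. If $b>0$, then $c_1>1$ and $c_2>1$.
\item[(ii)] If $z_t=e_t^\circ$, then $\int h\wh f^{-1}\overset{p}{\to}c_1\int hf^{-1}$ for every continuous function $h$. Moreover, there are events $\G$ with $\pr(\G)\to1$ such that $\sup_\omega\ex\,1_{\G}\|\wh f^{-1}(\omega)\|^q=O(1)$ for every $q\ge1$.
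\end{itemize}
\end{theorem}
\noindent{\bf Proof.} See the Appendix.

\subsection{The Cochrane--Orcutt FGLS Estimator with a Long Autoregression}

Start from $\wh\beta^{(0)}=\wh\beta^{OLS}$. In round $m\ge1$, fit the VAR to $z_t=Y_t^\circ-X_t^\circ\wh\beta^{(m-1)}$. Let $Y_t^{QD}$ and $X_t^{QD}$ be the quasi-differences $\sum_j\wh A_jY_{t-j}$ and $\sum_j\wh A_jX_{t-j}$, centered over $p<t\le T$. Then
\begin{equation}\label{co}
\wh\beta^{(m)}=\wh J_m^{-1}\,\frac1n\sum_{t>p}X_t^{QD\prime}\wh\Omega^{-1}Y_t^{QD},\qquad
\wh J_m=\frac1n\sum_{t>p}X_t^{QD\prime}\wh\Omega^{-1}X_t^{QD}.
\end{equation}
Centering partials out the intercept, so $\wh\beta^{(1)}$ is the slope part of the usual CO-FGLS estimator. We write $\wh\beta^{(\infty)}$ and $\wh J_\infty$ for the limits of the iteration. Put
\[
\lambda=1-1/c_1\in[0,1),\qquad\lambda^\infty=0.
\]

\begin{theorem}
Under Assumptions 1--3, the iteration converges with probability tending to one, and for each $m\in\{1,2,\dots,\infty\}$,
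\begin{equation}\label{main}
\sqrt T(\wh\beta^{(m)}-\beta_0)=\lambda^m\sqrt T(\wh\beta^{OLS}-\beta_0)+(1-\lambda^m)\bigl\{\sqrt T(\wh\beta^{GLS}-\beta_0)+Z_T\bigr\}+o_p(1).
\end{equation}
Here $Z_T\overset{d}{\to}\mathcal N(0,(c_2-1)V_G)$, asymptotically independently of the OLS and GLS estimators. Hence $\sqrt T(\wh\beta^{(m)}-\beta_0)\overset{d}{\to}\mathcal N(0,V_m)$, where
\begin{equation}\label{var}
V_m=V_G+\lambda^{2m}(V_O-V_G)+(1-\lambda^m)^2(c_2-1)V_G .
\end{equation}
\end{theorem}
\noindent{\bf Proof.} See the Appendix.

The weight on OLS has a simple source. Each round is a Newton-type step on the concentrated likelihood. The curvature of that likelihood converges to $\mathcal I$, but the step uses $\wh J_m$, which converges to $c_1\mathcal I$. Each round therefore covers only the fraction $1/c_1$ of the remaining distance. The next corollary follows from (\ref{var}) and Theorem 1(i).

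\begin{corollary}
Let Assumptions 1--3 hold. If $b=0$, every $\wh\beta^{(m)}$ with $m\ge1$ is asymptotically equivalent to infeasible GLS. If $b>0$, then in the positive definite order:
\begin{itemize}
\item[(i)] $V_m>V_G$ for every $m\ge1$, so FGLS is strictly worse than OLS when $V_O=V_G$;
\item[(ii)] $V_m<V_\infty=c_2V_G$ for all sufficiently large finite $m$.
\end{itemize}
\end{corollary}

\subsection{Wald Tests}

Let $R$ be an $r\times K$ matrix of rank $r$. The CO Wald statistic for $H_0:R\beta_0=\mathbf r$ is
\[
\mathcal W^{(m)}=n(R\wh\beta^{(m)}-\mathbf r)'[R\wh J_m^{-1}R']^{-1}(R\wh\beta^{(m)}-\mathbf r).
\]

\begin{theorem}
Under Assumptions 1--3 and $H_0$, for each $m\in\{1,2,\dots,\infty\}$,
\[
\mathcal W^{(m)}\overset{d}{\to}(1-b)c_1\sum_{j=1}^r\nu_j\chi^2_{1,j},
\]
where the $\nu_j$ are the eigenvalues of $(RV_GR')^{-1}RV_mR'$ and the $\chi^2_{1,j}$ are independent $\chi_1^2$ variables. If $b=0$, the limit is $\chi_r^2$.
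\end{theorem}
\noindent{\bf Proof.} See the Appendix.

For $m=\infty$ all the $\nu_j$ equal $c_2$, so the limit is free of nuisance parameters.

\begin{corollary}
Let $\wh c_1$ and $\wh c_2$ be computed from simulated Gaussian white noise with the same $(N,p,T)$. Under Assumptions 1--3 and $H_0$,
\[
\mathcal W^*=\frac{T}{n\,\wh c_1\wh c_2}\,\mathcal W^{(\infty)}\overset{d}{\to}\chi^2_r .
\]
If $R\beta_0=\mathbf r+v/\sqrt T$, the limit is noncentral with noncentrality $v'(RV_GR')^{-1}v/c_2$.
\end{corollary}

\section{A Benchmark Design and the Simulated Correction}

\subsection{Benchmark Design}

In the design of Moriya and Noda (2025), $X_t=I_N\otimes x_t'$, the vector $x_t$ is an AR(1) with coefficient $1/2$, and $e_t$ is a Gaussian VAR(1) with coefficient matrix $\rho I_N$. A direct calculation gives $V_O=\vartheta V_G$ with
\[
\vartheta=\frac{(2+\rho)(1-\rho+\rho^2)}{(2-\rho)(1-\rho^2)} .
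\]
By Theorem 3, the usual two-step statistic satisfies
\[
\mathcal W^{(1)}\overset{d}{\to}(1-b)\Bigl\{c_1+\frac{(c_1-1)^2(\vartheta-1)+c_2-1}{c_1}\Bigr\}\chi_r^2 .
\]
For every $b>0$ this limit depends on $\rho$, and the limiting size of the chi-squared test tends to one as $\rho\uparrow1$. At $\rho=0$, FGLS has a strictly larger asymptotic variance than OLS.

\subsection{Simulating the Correction}

The statistic $\mathcal W^*$ requires one additional VAR fit. Draw $T$ independent $\mathcal N(0,I_N)$ vectors, fit a VAR($p$), and evaluate $\wh c_1$ and $\wh c_2$. A single draw is consistent by Theorem 1, and so is the average of any fixed number of draws. The same values serve for all regressors and hypotheses.

\section{Conclusion}

When the VAR order is a fixed fraction of the sample size, FGLS keeps part of the OLS error and adds noise of its own. Two constants describe both effects and yield a valid Wald test. The results concern CO estimates of slopes, with a fixed number of equations, Gaussian errors and strictly exogenous regressors. They do not cover tests on the intercepts or the Prais--Winsten treatment of the first $p$ observations, and we report no Monte Carlo evidence on finite-sample accuracy.

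\appendix
\section{Appendix: Proofs}

The main difficulty is to bound all moments of the fitted filter at every frequency (Lemma 5). We show that small singular values have little effect on fixed vectors (Lemmas 1 and 2), and that the inverse moment matrix acts like a scalar near the ends of its index ranges (Lemmas 3 and 4). A finite-rank identity then carries a bound from each scale to the next. That identity belongs to the displacement-rank theory of Kailath, Kung and Morf (1979). The passage across scales and the use of local resampling are inspired by homogenization theory (Avellaneda and Lin, 1987; Gloria and Otto, 2011).

\subsection{Notation}

Throughout, $T$ is large, and the positive constants $c,C,C_q$ do not depend on $T$ or on the frequency. An event is \emph{overwhelming} if its complement has probability $O(T^{-q})$ for every $q$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ refer to coordinates. We write $\F z(\omega)=\sum_jz_je^{\ii j\omega}$.

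We use Isserlis' formula and Gaussian hypercontractivity, $\|F\|_{L^q}\le q^{k/2}\|F\|_{L^2}$ for polynomials of degree $k$ and $q\ge2$ (Janson, 1997). We also use the inequality
\begin{equation}\label{poin}
\|F-\ex F\|_{L^q}\le C_q\bigl\|\,\|\nabla F\|\,\bigr\|_{L^q}
\end{equation}
for locally Lipschitz functions of a Gaussian vector with covariance at most $CI$ (Pisier, 1986).

By Assumption 1 and spectral factorization, $\varepsilon_t=\sum_{j\ge0}A_je_{t-j}$ is i.i.d.\ $\mathcal N(0,I_N)$ for a filter $A(\omega)=\sum_jA_je^{\ii j\omega}$ with $A^*A=f^{-1}$. Both $A$ and $A^{-1}$ are one-sided with geometrically decaying coefficients.

For a series $z$, let $H(z)$ be the $n\times N(p+1)$ matrix with blocks $n^{-1/2}z_{t-j}'$. Its rows are indexed by the \emph{times} $p<t\le T$ and its block columns by the \emph{lags} $0\le j\le p$. With any matrix $H$ of this shape we associate
\[
G=H'H,\qquad S=\begin{bmatrix}0&H\\H'&0\end{bmatrix},\qquad M=\begin{bmatrix}I&H\\H'&0\end{bmatrix},\qquad Q=[H',\,-I].
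\]
Then $M^{-1}=\diag(I,0)-Q'G^{-1}Q$. Let $\delta_0$ consist of the $N$ coordinate vectors at lag $0$, and write
\[
x=M^{-1}\delta_0=\begin{bmatrix}y\\-a\end{bmatrix},\qquad a=G^{-1}\delta_0,\qquad y=Ha .
\]
For $H=H(z)$, the normal equations give $a_j=\wh A_j'\wh\Omega^{-1}$ and $y_t=n^{-1/2}\wh\Omega^{-1}\wh\varepsilon_t$, where $y_t'$ is row $t$ of $y$. Put $\mathcal L(z)=\frac12\log\det\wh\Omega=-\frac12\log\det a_0$. Then
\begin{equation}\label{ident}
\gamma=\sqrt T\,\nabla\mathcal L,\qquad
\F\gamma=\sqrt{T/n}\;\overline{\F a}\,a_0^{-1}\F y,\qquad
\wh f^{-1}=\overline{\F a}\,a_0^{-1}(\F a)' .
\end{equation}

We use three matrices:
\[
H=H(e^\circ),\qquad\wt H=H\A,\qquad H^w=H(\varepsilon).
\]
Here $\A$ is block lower triangular with block $(j+k,j)$ equal to $A_k'$. Both $\A$ and $\A^{-1}$ have bounded row and column sums, and $M^{-1}=\mathcal D\wt M^{-1}\mathcal D'$ with $\mathcal D=\diag(I,\A)$. Let $\G=\{\|H\|+\|M^{-1}\|\le T\}$. Every bound proved for $H$ or $\wt H$ also holds for $H^w$, with the corresponding event $\G^w$: take $\A=I$ and delete the terms due to demeaning. Test vectors $\phi,\psi$ are deterministic, possibly complex, and supported either on the times or on the lags.

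\subsection{Small Singular Values}

Let $\omega_l=\pi l/T$ for $-T<l\le T$. Since $\sum_{|h|<T}\Gamma(h)e^{\ii h\omega}$ is positive definite, we may write
\[
e_s=(2T)^{-1/2}\sum_lg_le^{-\ii s\omega_l}\qquad(1\le s\le T),
\]
where $g_{-l}=\bar g_l$ and $g_0,\dots,g_T$ are independent centered Gaussian vectors with bounded covariances. Put $d(\omega,\omega')=T\bigl||\omega|-|\omega'|\bigr|$ on $[-\pi,\pi]$ and $d_{kl}=d(\omega_k,\omega_l)$.

Fix $b_1\in(b,1/(N+1))$, and put $p_1=\lfloor b_1T\rfloor$ and $n_1=T-p_1+1$. For a filter $v=(v_0,\dots,v_{p_1-1})$ with $v_j\in\mathbb C^N$, let $V=T^{-1/2}\F v$. Let $\K v$ be the vector $T^{-1/2}(\sum_jv_j'e_{t-j})_{t=p_1}^T$ with its mean removed.

For an integer $u$, consider the band $J=J(l,u)=\{\omega:d(\omega,\omega_l)\le C_0u\}$, where $C_0$ is fixed in the proof of Lemma 2. Define $\K_J$ like $\K$, keeping only the $g_k$ with $\omega_k\in J$. By Parseval's identity,
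\begin{equation}\label{pars}
\|\K_Jv\|^2\le\sum_{\omega_k\in J}\|g_k\|^2\|V(\omega_k)\|^2,\qquad
\|(\K-\K_J)v\|^2\le\sum_{\omega_k\notin J}\|g_k\|^2\|V(\omega_k)\|^2 .
\end{equation}
Let $\leak_J(v)$ be the sum of $\|V(\omega)\|^2$ over the points outside $J$ of the two grids $\{\omega_k\}$ and $\{2\pi k/p_1\}$. Let $\mathcal B(l,u)$ be the set of $g$ for which either $\max_{\omega_k\in J}\|g_k\|\ge u$, or some real unit filter satisfies $\|\K_Jv\|^2+\leak_J(v)\le e^{-2u}$. The function
\[
\zeta_{l,u}=\bigl(1-e^u\operatorname{dist}(g,\mathcal B(l,u))\bigr)_+
\]
depends only on the $g_k$ with $\omega_k\in J$.

\begin{lemma}
There is $u_0$ such that $\pr(\zeta_{l,u}>0)\le e^{-cu^2}$ for all $l$ and $u_0\le u\le\log T$.
\end{lemma}

\begin{proof}
Put $\varrho=e^{-u}$. Outside an event of probability $e^{-cu^2}$, all $\|g_k\|<u-1$ on $J$, and so $\|\K_J\|\le2u$. Then $\zeta_{l,u}>0$ implies $\|\K_Jv\|\le3\varrho$ for some $v$ in the set $\mathcal V$ of real unit filters with $\leak_J(v)\le\varrho^2$. For $v\in\mathcal V$ let
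\[
F(\omega)=\log_+\frac{\|V(\omega)\|}{u^3\varrho},\qquad\Lambda(v)=\int F .
\]

\emph{A single filter.} The vector $(\K-\K_J)v$ is independent of $\K_Jv$ and has mean square at most $C\varrho^2$. Hence $\pr(\|\K_Jv\|\le u^2\varrho)\le2\pr(\|\K v\|\le2u^2\varrho)$. A centered Gaussian vector with covariance $\Sigma$ has norm at most $s$ with probability at most $e^{1/2}\det(I+s^{-2}\Sigma)^{-1/2}$. Before the mean is removed, the covariance of $\K v$ dominates the Toeplitz matrix with symbol $c\|V\|^2\le c$. By interlacing, removing the mean reduces the corresponding determinant by a factor of at most $C\varrho^{-2}$. Szeg\H{o}'s inequality says that an $n_1\times n_1$ Toeplitz matrix with positive symbol $h$ has log-determinant at least $n_1\int\log h$. Therefore
\begin{equation}\label{ball}
\pr(\|\K_Jv\|\le u^2\varrho)\le C\exp\{u-n_1\Lambda(v)\}.
\end{equation}

\emph{Values on the grid.} The function $F$ is subharmonic in complex $\omega$, and $V$ is a polynomial in $e^{\ii\omega}$ of degree below $p_1$. Hence $F(\omega+\ii t)\le p_1|t|+F_{|t|}(\omega)$, where $F_{|t|}\ge0$ is the Poisson integral of $F$ and has mean $\Lambda$. Apply the sub-mean-value inequality on discs of radius $Y/p_1$ centered at grid points $2\pi k/p_1$. At a height where the discs have chord length $s$, a point is covered at most $1+sp_1/(2\pi)$ times. For one grid point, and for any set of $j$ grid points, respectively, we obtain
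\begin{equation}\label{sieve}
F\le Y+4p_1\Lambda/Y,\qquad\sum F\le jY+(1+4/Y)p_1\Lambda .
\end{equation}
The band contains $O(u)$ grid points, so at one of them $\|V\|\ge cu^{-1/2}$ and $F\ge u/2$. The first bound with $Y=u/4$ gives $n_1\Lambda\ge p_1\Lambda\ge u^2/64$.

\emph{Counting.} Round the real and imaginary parts of $V$ at the points $2\pi k/p_1\in J$ to multiples of $\varrho$, and keep one member of $\mathcal V$ for each rounding that occurs. Filters with the same rounding differ by at most $C\sqrt u\,\varrho$. On the event in question, some representative therefore has $\|\K_Jv\|\le u^2\varrho$.

To count the representatives with $n_1\Lambda\in[s,s+1)$, first specify the integers $\lceil F\rceil\le u$ at these points, and then the rounded values. Opposite points carry conjugate values, so each point accounts for $N$ real coordinates. By (\ref{sieve}), the count is at most
\[
\exp\{C_Yu\log u+N(1+4/Y)(p_1/n_1)(s+1)\}.
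\]
Since $b_1<1/(N+1)$, we can fix $Y$ with $N(1+4/Y)p_1/n_1\le1-c$. Multiply by (\ref{ball}) and sum over $s\ge u^2/64-1$.
\end{proof}

Define the weights
\[
\varpi_{l,u}=e^{4u}\sum_k\frac{\zeta_{k,u}}{(1+d_{kl})^2},\qquad
\varpi_l=1+\sum_{u_0\le u\le\log T}\varpi_{l,u}.
\]
They satisfy $\varpi_k\le(1+d_{kl})^2\varpi_l$. For a vector $z$ with time part $z^{\rm t}$ and lag part $z^{\rm l}$, let $\En_l(z)$ be the sum of the squared norms of $T^{-1/2}\F z^{\rm t}$, $T^{-1/2}\F(\A z^{\rm l})$ and $T^{-1/2}\F(\A'^{-1}z^{\rm l})$ at $\pm\omega_l$. Then $c\|z\|^2\le\sum_l\En_l(z)\le C\|z\|^2$.

Changing $g$ by $h$ changes $\wt S$ by a matrix $\Delta_h$, and Parseval's identity gives
\begin{equation}\label{pert}
\|\Delta_hz\|^2\le C\sum_l\|h_l\|^2\En_l(z)+C\Bigl\|\sum_l\mu_lh_l\Bigr\|^2\En_0(z)\le C\|h\|^2\max_l\En_l(z).
\end{equation}
The coefficients $\mu_l=T^{-1}\sum_{s=1}^Te^{-\ii s\omega_l}$ come from demeaning and satisfy $\sum_l|\mu_l|^2=2$.

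Fix a real even Schwartz function $\theta$ with $\theta(0)=1$ whose Fourier transform is supported in $[-\frac12,\frac12]$. For $0<\tau\le1$ put $\theta_\tau=\theta(\wt G^{1/2}/\tau)$ and
\[
\wt R_\tau=\diag(I,0)-\wt Q'(I-\theta_\tau^2)\wt G^{-1}\wt Q,\qquad z_\tau(\psi)=\theta_\tau\wt Q\psi .
\]
The regularized inverse $\wt R_\tau$ extends continuously to singular $\wt G$. We have $\|z_\tau(\psi)\|\le C\|\psi\|$ and
\begin{equation}\label{rem}
\phi^*(\wt R_\tau-\wt M^{-1})\psi=z_\tau(\phi)^*\wt G^{-1}z_\tau(\psi).
\end{equation}
The blocks of $\wt R_\tau$ and $\theta_\tau\wt Q$ are, up to sign, blocks of the following functions of $\wt S$: $\theta^2(s/\tau)$, $\{1-\theta^2(s/\tau)\}/s^j$ for $j=1,2$, and $s^j\theta(s/\tau)$ for $j=0,1$. By the Paley--Wiener theorem, each is a block of
\begin{equation}\label{wave}
\int_{|t|\le1/\tau}e^{\ii t\wt S}\,\mathsf m(dt)\quad\text{for a deterministic measure with }|\mathsf m|(\mathbb R)\le C\tau^{-2}.
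\end{equation}

\begin{lemma}
(i) On an overwhelming event, $z^*\wt G^{-1}z\le C\sum_l\varpi_l\En_l(z)$ for all lag vectors $z$. For each $\delta>0$, the event $\|H\|+\|M^{-1}\|\le T^\delta$ is overwhelming.

(ii) If $\|\psi\|=1$, $1/T\le\tau\le1$ and $z=z_\tau(\psi)$, then for every $q$,
\[
\ex\sum_l\varpi_{l,u}\En_l(z)\le C\tau^{-6}e^{-cu^2},\qquad\ex\sum_l\varpi_l\En_l(z)\le C_q\tau^q .
\]
\end{lemma}

\begin{proof}
(i) Suppose that no $\mathcal B(l,\lfloor\log T\rfloor)$ occurs. By Lemma 1 this is overwhelming. Let $u_l\le\log T$ be the least $u\ge u_0$ such that $g\notin\mathcal B(l,u)$ and $\|g_k\|\le u+d_{kl}$ for all $k$. If $u_l>u_0$, then either $\mathcal B(l,u_l-1)$ or some $\mathcal B(k,\lfloor u_l-1+d_{kl}\rfloor)$ occurs. Hence $e^{4u_l}\le C\varpi_l$.

Let $\chi_l$ be the $u_l$-fold convolution of a moving average of length $\lfloor(p_1-1-p)/u_l\rfloor$, modulated so that $\F\chi_l(\omega_l)=1$. Then
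\[
|\F\chi_l(\omega)|\le\min\{1,(C_1u_l/d(\omega,\omega_l))^{u_l}\}.
\]
With $C_0=e^3C_1$ and $u_0$ large, this is at most $e^{-2u_l}(1+d(\omega,\omega_l))^{-4}$ outside $J=J(l,u_l)$.

Take any lag vector $w$, and put $W=T^{-1/2}\F w$ and $v=\chi_l*w$. Applying $g\notin\mathcal B(l,u_l)$ to the real and imaginary parts of $v$ gives
\[
\|W(\omega_l)\|^2\le\|v\|^2\le e^{2u_l}\{\|\K_Jv\|^2+\leak_J(v)\}.
\]
Also $\|\K v\|\le\|\chi_l*Hw\|$. The grid $\{\omega_k\}$ oversamples $W$, so interpolation with a smooth multiplier gives $\|W(\omega)\|^2\le C\sum_k(1+d(\omega,\omega_k))^{-6}\|W(\omega_k)\|^2$. Together with (\ref{pars}), these bounds yield
\[
\|W(\omega_l)\|^2\le2e^{2u_l}\|\chi_l*Hw\|^2+C_2e^{-2u_0}\sum_k(1+d_{kl})^{-6}\|W(\omega_k)\|^2,
\]
where $C_2$ does not depend on $u_0$. Divide by $\varpi_l$ and sum over $l$. The last term is absorbed on the left if $u_0$ is large. Since $\sum_le^{-2u_l}|\F\chi_l|^2\le\sum_uCue^{-2u}$, we obtain
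\[
\sum_l\|W(\omega_l)\|^2/\varpi_l\le C\|Hw\|^2 .
\]
The first claim follows by duality, because $\wt G^{-1}=\A^{-1}G^{-1}\A'^{-1}$. The second follows because $\|H\|\le C\max_l\|g_l\|$, and $\max_l\varpi_l\le T^\delta$ is overwhelming for each $\delta>0$ by Lemma 1.

(ii) Fix $k$ and $u$. Replace the $g_j$ in the band $J=J(k,u)$ by an independent copy conditioned to have all norms at most $u$, and mark the new quantities by $\dagger$. They are independent of the original $g_j$ in $J$. Their expectations, when nonnegative, are at most twice those of the original quantities. By (\ref{wave}), Duhamel's formula and (\ref{pert}),
\[
\|z-z^\dagger\|^2\le C\tau^{-5}\Bigl(u^3+\sum_{\omega_j\in J}\|g_j\|^2\Bigr)\int_{-1/\tau}^{1/\tau}\sum_{\omega_j\in J}\bigl\{\En_j(e^{\ii t\wt S^\dagger}\psi)+|\mu_j|^2\bigr\}\,dt .
\]
Use $\En_l(z)\le2\En_l(z^\dagger)+C\|z-z^\dagger\|^2$, multiply by $e^{4u}\zeta_{k,u}(1+d_{kl})^{-2}$, and take expectations. The factors that depend on the original $g_j$ in $J$ have expectation at most $Ce^{-cu^2}$ by Lemma 1. Now sum over $l$ and $k$. Each $\omega_j$ lies in $O(u)$ bands and $\sum_j\En_j(e^{\ii t\wt S}\psi)\le C$, which proves the first bound.

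Let $Z=\sum_l\varpi_l\En_l(z)$, and let $Z'$ be the contribution of the levels $u>\frac18\log(1/\tau)$. Then $\ex Z'\le C_q\tau^q$ and $Z\le Z'+C\tau^{-1/2}\|z\|^2$. Split the spectrum of $\wt G$ at $\tau$ and use the decay of $\theta$. On the event in (i),
\[
\|z\|^2\le\tau z^*\wt G^{-1}z+C_q\tau^q\le C\tau Z+C_q\tau^q .
\]
So $Z\le2Z'+C_q\tau^q$ there for small $\tau$, while $Z\le CT^4$ always. This proves the second bound for small $\tau$. For other $\tau$, sum the first bound over $u$.
\end{proof}

Let $\nu$ be the spectral measure of $\wt G$ at a deterministic unit lag vector. Lemma 2 gives $\ex\nu([0,c\tau^2])\le C_q\tau^q$ for $\tau\ge1/T$, and on $\G$ the spectrum lies above $c/T$. With (\ref{rem}) we obtain, for unit $\phi,\psi$ and $1/T\le\tau\le1$,
\begin{equation}\label{approx}
\ex1_\G\!\int s^{-q}\nu(ds)\le C_q,\qquad
\ex1_\G|\phi^*(\wt M^{-1}-\wt R_\tau)\psi|+\ex1_\G\|(\wt M^{-1}-\wt R_\tau)\delta_0\|^2\le C_q\tau^q .
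\end{equation}

\subsection{The Inverse near the Ends of the Index Ranges}

The four \emph{ends} are the lags $0$ and $p$ and the times $p+1$ and $T$. A vector is \emph{$\ell$-localized} at an end if it is supported within distance $2\ell+1$ of that end and has entries $O(\ell^{-1/2})$.

\begin{lemma}
Let $1\le\ell\le T$ and $L=T/\ell$.
\begin{itemize}
\item[(i)] If $\|\psi\|\le C$ and $\|\psi\|_1\le C\sqrt\ell$, then $\bigl\|\max_l\En_l(e^{\ii t\wt S}\psi)^{1/2}\bigr\|_{L^q}\le e^{C_q(1+t^2)}L^{-1/4}$.
\item[(ii)] $\ex\|(e^{\ii t\wt S}-e^{\ii tS^w})\psi\|\le e^{C(1+t^2)}(\|\psi\|_\infty+T^{-1/2}\|\psi\|_1)$. For $\psi=\delta_0$ and fixed $t$, the left side tends to zero, and so does $\max_{1\le j\le p}\ex\|(e^{\ii tS^w}\delta_0)_j\|$.
\item[(iii)] Let $\phi$ and $\psi$ be $\ell$-localized at ends $\mathfrak c$ and $\mathfrak c'$, and let $\iota$ be a coordinate vector at $\mathfrak c$. Then
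$|\ex\phi^*e^{\ii tS^w}\psi-\phi^*\psi\;\ex\iota'e^{\ii tS^w}\iota|\le e^{C(1+t^2)}/L$.
\end{itemize}
\end{lemma}

\begin{proof}
Expand $\phi^*\wt S^k\psi$ over paths that alternate between times and lags, writing $\A$ as a summable combination of shifts. A path is determined by its starting point, its shifts, and the dates $s_1,\dots,s_k$ of the observations that it uses. The result is $n^{-k/2}$ times a sum of products of $k$ coordinates of $e^\circ$, with coefficients bounded by $C^k\|\phi\|_\infty\|\psi\|_1$. Since $\sum_{s,s'}\|\operatorname{Cov}(e_s^\circ,e_{s'}^\circ)\|\le CT$, Isserlis' formula gives the first of the bounds
\begin{equation}\label{wick}
\|\phi^*\wt S^k\psi\|_{L^q}\le(C_qk)^{k/2}\|\phi\|_\infty\|\psi\|_1,\qquad\ex\|\wt S^k\psi\|^2\le(Ck)^k\|\psi\|^2 .
\end{equation}
The second is the usual noncommutative Khintchine argument (see Buchholz, 2001). Write $\wt S=\sum_j\xi_jB_j$ with independent standard normal $\xi_j$. The spectral density is bounded, so $\sum_jB_j^2=\ex\wt S^2\le CI$. In each of the $(2k-1)!!$ pairings, read the first occurrence of an index as the map $v\mapsto(B_jv)_j$ and the second as its adjoint. This bounds the norm of that term by $C^k$.

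(i) By (\ref{wick}), $\max_l\ex\En_l(\wt S^k\psi)\le C(Ck)^k/L$ and $\sum_l\ex\En_l(\wt S^k\psi)\le C(Ck)^k$. For $q\ge4$, hypercontractivity gives
\[
\sum_l\ex\En_l(\wt S^k\psi)^{q/2}\le C_q(C_qk)^{kq/2}L^{1-q/2}.
\]
Take $q$th roots and sum the exponential series.

(ii) Let $h_m=n^{-1/2}(\varepsilon_{t-m}')_{p<t\le T}$. Block column $j$ of $H(e)\A-H^w$ is the tail omitted from the filter $A$, with a minus sign. It equals $\sum_{m>p}h_m\Theta_{mj}$ with $\|\Theta_{mj}\|\le C\rho^{m-j}$ for some $\rho<1$. Including demeaning, with $\bar e$ the sample mean,
\[
\|(\wt S-S^w)z\|\le C\sum_{j\le p<m}\rho^{m-j}\bigl(\|h_m\|\|z_j^{\rm l}\|+\|h_m'z^{\rm t}\|\bigr)+C\sqrt T\|\bar e\|\,\En_0(z)^{1/2}.
\]
For $z=(S^w)^k\psi$, both $z_j^{\rm l}$ and $h_m'z^{\rm t}$ are path sums with one endpoint fixed, so their coefficients are at most $C^{k+1}\|\psi\|_\infty$. The bound follows from the argument for (\ref{wick}) and Duhamel's formula.

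For $\psi=\delta_0$, a path ends at $\sigma=s_1-s_2+\cdots$, which must equal $j$ or $m$. In each pairing that contributes to the second moment, $\sigma$ either vanishes identically or contains a free summation index. For $j\ge1$ and for $m>p$, the second moment is therefore $O(1/T)$ when $k$ is fixed. The terms with $j=0$ have total weight $O(\rho^p)$. Dominated convergence in the series proves the remaining claims.

(iii) Odd powers of $S^w$ have mean zero. For even $k$, the coefficients of the path sum for $\phi^*(S^w)^k\psi$ are at most $C^k$, and they vanish unless $\sigma$ lies in a set of $O(\ell)$ integers. A pairing that joins two steps of the same parity leaves a free index in $\sigma$, and so contributes $O(C^k/L)$.

Every other pairing forces $\sigma=0$. It contributes $\sum_j\phi_j^*\psi_j\pi(j)$, where $\pi(j)$ is a constant of size at most $C^k$ times the proportion of paths from $j$ that stay in the index ranges. Each partial sum of $\sigma$ either vanishes identically or contains a free index. Hence $|\pi(j)-\pi(\mathfrak c)|\le C^k|j-\mathfrak c|/T$. The same computation applies to $\iota$. Sum over pairings and over $k$.
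\end{proof}

For a coordinate vector $\iota$ at the end $\mathfrak c$, put $\kappa_T(\mathfrak c)=\ex1_{\G^w}\,\iota'(M^w)^{-1}\iota$.

\begin{lemma}
We have $c\le|\kappa_T(\mathfrak c)|\le C$. Let $3\le\ell\le T/3$ and $L=T/\ell$. Suppose that $\|\phi\|,\|\psi\|\le C$ and $\|\phi\|_1,\|\psi\|_1\le C\sqrt\ell$. With probability at least $1-C_qL^{-q}$, we have $|\phi^*\wt M^{-1}\psi|\le C$. If in addition $\phi$ and $\psi$ are within $C\ell^{-1/2}$ of vectors $\phi_0$ and $\psi_0$ that are $\ell$-localized at $\mathfrak c$ and $\mathfrak c'$, then with the same probability
\[
|\phi^*\wt M^{-1}\psi-\kappa_T(\mathfrak c)\phi_0^*\psi_0|\le C/\log^2\min(\ell,L).
\]
\end{lemma}

\begin{proof}
\emph{Concentration.} Take $\tau=(\log L)^{-1/4}$ and $z=z_\tau(\psi)$. Split $\sum_l\varpi_l\En_l(z)=Z_1+Z_2$, where $Z_2$ contains the levels $u>0.01\log L$. By Lemma 2, $\ex Z_2\le C_qL^{-q}$ and $\ex Z_1\le C_q\tau^q$.

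The weights in $Z_1$ are at most $CL^{0.04}$. As a vector in the Euclidean norm, they are $CL^{0.06}$-Lipschitz in $g$. Also $(\sum_l\En_l(z)^2)^{1/2}\le C\max_l\En_l(z)^{1/2}$. By (\ref{pert}), (\ref{wave}), Duhamel's formula and Lemma 3(i), the gradients in $g$ of $Z_1$ and of $\phi^*\wt R_\tau\psi$ have $L^q$ norms at most
\[
L^{0.06}e^{C_q\tau^{-2}}L^{-1/4}\le C_qL^{-1/8}.
\]
Apply (\ref{poin}) and Markov's inequality, and do the same for $z_\tau(\phi)$. By (\ref{rem}) and Lemma 2(i),
\[
|\phi^*\wt M^{-1}\psi-\ex\phi^*\wt R_\tau\psi|\le C/\log^2L
\]
with probability at least $1-C_qL^{-q}$.

\emph{The mean.} By (\ref{approx}), replacing $\tau$ by any $\tau_1\in[\tau,1]$ changes the mean by $O(\tau_1^q)$. Taking $\tau_1=1$ shows that the mean is bounded, and likewise that $\kappa_T(\mathfrak c)$ is bounded. Now take $\tau_1=(\log\min(\ell,L))^{-1/4}$. Replace $\phi,\psi$ by $\phi_0,\psi_0$ and apply Lemma 3(ii) and (iii). The total cost is $e^{C\tau_1^{-2}}\min(\ell,L)^{-1/2}$. Finally, (\ref{approx}) for $H^w$ identifies the scalar factor as $\kappa_T(\mathfrak c)+O(\tau_1^q)$.

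\emph{The lower bound.} At a lag end, $-\iota'(M^w)^{-1}\iota\ge1/\iota'G^w\iota$, which tends to one in probability. At time $T$, the entry is one minus the leverage of the last row of $H^w$.

Let $G_t$ be the Gram matrix of the rows up to time $t$, and put $D_t=\log\det G_t-\log\det G_{t-1}\ge0$. The entry equals $e^{-D_T}$. Deleting early rows increases leverage, so by stationarity $D_T$ is stochastically smaller than $D_t$ for $t<T$. Take $T'=\lfloor(1-\eta)T\rfloor$ with $\eta>0$ and $b/(1-\eta)<1/(N+1)$. Then
\[
\sum_{T'<t\le T}D_t\le\tr G_T+\tr G_{T'}^{-1}.
\]
By (\ref{approx}) for sample size $T'$, the right side has expectation $O(T)$ on an overwhelming event. Thus $\pr(D_T>s)\le C/s+o(1)$, which gives the bound. Time reversal handles the first time.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{lemma}
For every $q\ge2$, $\sup_\omega\ex1_\G\|\F a(\omega)\|^q\le C_q$ and $\ex1_\G\int\|\F y\|^q\le C_q$. For each $\delta>0$, the event $\sup_\omega(\|\F a\|+\|\F y\|)\le T^\delta$ is overwhelming.
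\end{lemma}

\begin{proof}
Fix $\omega$. Enlarge the index set by the time $T+1$ and the lag $p+1$. Let $\bar M$ be the corresponding extension of $M$, with $e_0^\circ=e_{T+1}^\circ=0$. Deleting the last time and lag of $\bar M$ gives $M$, and so does deleting the first time and lag. For $\phi$ on the enlarged set, define $\phi^-_j=\phi_j$ and $\phi_j^+=e^{-\ii\omega}\phi_{j+1}$ on the original set, and put
\begin{align}
\B(\phi,\psi)&=\phi^{-*}M^{-1}\psi^--\phi^{+*}M^{-1}\psi^+\nonumber\\
&=(\phi^--\phi^+)^*M^{-1}\psi^-+\phi^{+*}M^{-1}(\psi^--\psi^+).\label{form}
\end{align}

If $\psi$ vanishes at the four ends of the enlarged set, then $(\bar M\psi)^\pm=M\psi^\pm$, and so $\B(\phi,\bar M\psi)=0$ for all $\phi$. These $\psi$ have codimension $2N+2$, and $\bar M$ is injective on them. Hence the Hermitian form $\B$ has rank at most $2N+2$. If $\Phi$ has $2N+2$ columns and $\B(\Phi,\Phi)$ is invertible, it follows that
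\begin{equation}\label{rank}
\B(\phi,\psi)=\B(\phi,\Phi)\B(\Phi,\Phi)^{-1}\B(\Phi,\psi)\qquad\text{for all }\phi,\psi .
\end{equation}

Let $\ell_k=2^{-k}p/8$. At each end $j_0$ of the enlarged set, take the profile $e^{\ii j\omega}(1-|j-j_0|/\ell_k)_+$. At the two lag ends, multiply it by the $N$ columns of $A(\omega)^{-1}$. These vectors form a matrix $\Phi_k$ with $2N+2$ columns.

Evaluate (\ref{form}) on columns of $\Phi_k$ and $\Phi_{k'}$, where $k'\in\{k,k+1\}$. Multiply the differences by $\ell_k^{1/2}$ and the other vectors by $\ell_k^{-1/2}$. Their envelopes then have total variation $O(\ell_k^{-1/2})$. Hence $\mathcal D'$ cancels the factor $A(\omega)^{-1}$, up to an error $O(\ell_k^{-1/2})$ in $\|\cdot\|_1$, and Lemma 4 applies. The inner products $\phi^{-*}\psi^--\phi^{+*}\psi^+$ telescope to their values at the ends. Since $T/\ell_k\ge2^k$, we get
\begin{equation}\label{scale}
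\|\B(\Phi_{k'},\Phi_k)-\Lambda_T\|\le C/\log^2\min(\ell_k,T/\ell_k)
\end{equation}
with probability at least $1-C_q2^{-kq}$. Here $\Lambda_T$ is diagonal with entries $\pm\kappa_T(\mathfrak c)$ and does not depend on $k$.

Let $k_1$ be the last index for which $\ell_k$ exceeds a large constant, and let $k_0$ be a large constant. The errors in (\ref{scale}) have an arbitrarily small sum over $k_0\le k\le k_1$. Let $\Psi_j=e^{\ii j\omega}I_N$ on the lags, and zero on the times. Then $\Psi^+=\Psi^-$ and $\B(\delta_0,\Psi)=-\F a(\omega)'$. Apply (\ref{rank}) successively with $\Phi_{k_1},\Phi_{k_1-1},\dots,\Phi_k$. The first factor $\B(\delta_0,\Phi_{k_1})$ is bounded by Lemma 4, and the product of the intermediate factors is bounded by (\ref{scale}). Thus, for $k_0\le k\le k_1$, with probability at least $1-C_q2^{-kq}$,
\[
\|\F a(\omega)\|\le C\|\B(\Phi_k,\Psi)\|=C\|(\Phi_k^--\Phi_k^+)^*M^{-1}\Psi^-\|\le C4^k .
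\]
The last step uses $\|\Phi_k^--\Phi_k^+\|\|\Psi^-\|\le C2^{k/2}$, together with (\ref{wave}) and (\ref{approx}) at $\tau=2^{-k/2}$.

On the remaining event, which has probability $O(p^{-q})$ for every $q$, use $\|\F a\|\le C\sqrt p\,\|a\|$. All moments of $1_\G\|a\|$ are bounded by (\ref{approx}) and Jensen's inequality. This proves the first bound.

The series $y$ is the restriction to an interval of $n^{-1/2}a'*e^\circ$, and $n^{-1/2}\F e^\circ(\omega)$ has bounded moments. The second bound follows from M.~Riesz's theorem that such restrictions are uniformly bounded on $L^q$. The last claim follows from Nikolskii's inequality, $\sup|F|\le CT^{1/q}(\int|F|^q)^{1/q}$ for trigonometric polynomials of degree at most $T$.
\end{proof}

\begin{lemma}
Let $D=T^{-1/2}\F(\varepsilon_1,\dots,\varepsilon_T)$. There are constants $c_1,c_2$, depending only on $(N,b)$, such that for every continuous $h$, in probability,
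\[
\int h(\wh f^w)^{-1}\to c_1I_N\!\int h,\qquad
\int h\,\F\gamma^w(\F\gamma^w)^*\to c_2I_N\!\int h,\qquad
\int h\,\F\gamma^wD^*\to I_N\!\int h .
\]
Moreover, $\int\|\wh f^{-1}-A^*(\wh f^w)^{-1}A\|$ and $\int\|\F\gamma-A^*\F\gamma^w\|^2$ tend to zero in probability.
\end{lemma}

\begin{proof}
By (\ref{wave}), (\ref{approx}) and (\ref{wick}), the vector $x^w$ is approximated in mean square on $\G^w$, uniformly in large $T$, by fixed finite combinations of the vectors $(S^w)^k\delta_0$. The Fourier transform of $(S^w)^k\delta_0$ is $n^{-k/2}$ times a sum of products of coordinates of
\[
\varepsilon_{s_1}e^{\ii\omega s_1},\quad\varepsilon_{s_2}e^{-\ii\omega s_2},\quad\varepsilon_{s_3}e^{\ii\omega s_3},\ \dots
\]
The sum runs over the polytope on which $s_1,\ s_1-s_2,\dots$ lie alternately among the times and the lags.

Fix $\omega\notin\{0,\pm\pi\}$ and expand into Wick products. A contraction of two factors with equal phases sums $e^{\pm2\ii\omega s}$ over an interval, so its kernel is $O(1/T)$. The other contractions give bounded real kernels that do not depend on $\omega$. As functions of $s/T$ they converge almost everywhere, being Riemann sums over polytopes. Wick sums are continuous in the $L^2$ norm of the kernel, so we may approximate the kernels by step functions. This gives polynomials in the increments of $T^{-1/2}\sum_{s\le tT}\varepsilon_se^{\ii\omega s}$. These processes converge to complex Brownian motions, which are independent for distinct $|\omega|$.

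Thus each approximation of $U(\omega)=(\F a^w,\F y^w,D)(\omega)$ has a limit law that does not depend on $\omega$, and its values at two generic frequencies are asymptotically independent. Computing means and variances, and then removing the approximation, we find a law $P$, depending only on $(N,b)$, such that
\[
\int hF(U)\overset{p}{\to}\ex_PF\int h
\]
for bounded Lipschitz $F$. Lemma 5 extends this to continuous $F$ of polynomial growth.

The law $P$ is invariant under complex conjugation and under orthogonal changes of coordinates in $\mathbb R^N$. Hence $a_0^w=\int\F a^w\to\kappa I_N$, where $\kappa\ge1$ because $a_0^w\ge(\delta_0'G^w\delta_0)^{-1}$. By (\ref{ident}), the three limits exist and are real multiples of $I_N\int h$. The identity $\mathcal L(tz)=\mathcal L(z)+N\log t$ gives $T^{-1/2}\sum_s\varepsilon_s'\gamma_s^w=N$, so the third multiple is one.

Finally, Lemma 3(ii) and (\ref{approx}) give $\|\wt M^{-1}\delta_0-x^w\|\to0$ and $a^w_{p-j}\to0$ for each fixed $j$, in probability. Since $x=\mathcal D\wt M^{-1}\delta_0A_0$, the differences $\F a-A'(\F a^w)A_0$ and $\F y-A_0'\F y^w$ tend to zero in $L^2(d\omega)$. By Lemma 5 they also tend to zero in $L^4(d\omega)$. Substitute into (\ref{ident}).
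\end{proof}

Since $\wh\Omega\le\delta_0'G\delta_0$ has bounded moments, Lemmas 5 and 6 prove Theorem 1 except for the statements on the values of $c_1$ and $c_2$. In the rest of this subsection the series is $\varepsilon$, and we drop the superscript $w$. We have $c_1\ge\kappa$ and
\begin{equation}\label{excess}
\int\|\F\gamma-D\|^2\overset{p}{\to}N(c_2-1).
\end{equation}
Let $\bar\nu$ be the expected spectral measure of $G$ on $\G$ at a column of $\delta_0$. Its moments of all orders, positive and negative, are bounded by (\ref{approx}) and (\ref{wick}). Its mean tends to one, and direct computation gives
\[
\int(s-1)^2\,\bar\nu(ds)\to\frac{Nb}{1-b},\qquad\int\frac{(s-1)^2}{s}\,\bar\nu(ds)\to\kappa-1 .
\]
If $b=0$, it follows that $\|a-\delta_0\|\to0$ and $\|y-H\delta_0\|\to0$. By Lemma 5 and (\ref{ident}), $c_1=c_2=1$. If $b>0$, the Cauchy--Schwarz inequality gives $\kappa>1$, and so $c_1>1$.

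Suppose that $b>0$ and $c_2=1$. By (\ref{excess}) and uniform integrability, there are frequencies $\omega=\omega(T)\in[1,2]$ with $\ex1_\G\|\F\gamma(\omega)-D(\omega)\|^2\to0$. Let $h_s=T^{-1/2}\cos(\omega s)v$ for a unit vector $v$, and put
\[
F(t)=T\{\mathcal L(\varepsilon+th)-\mathcal L(\varepsilon)\}.
\]
For bounded $t$, the likelihood ratio of $\varepsilon+th$ to $\varepsilon$ is bounded in $L^2$. Hence $F'(t)-h'(\varepsilon+th)\to0$ in mean on the event $\{\varepsilon+th\in\G\}$, uniformly in such $t$. By Fubini's theorem, the other values of $t$ have measure $O_p(T^{-q})$ for every $q$. Each is then so close to a good value that $\|M^{-1}\|\le2T$, and $F'$ is polynomially bounded. Integration gives
\[
F(t)=t\,h'\varepsilon+t^2/4+o_p(1)\qquad\text{for each fixed }t .
\]
On the other hand, take a filter $w$ on the lags $1,\dots,p$, spanned by $\cos\omega j$ and $\sin\omega j$, with $\F w(\omega)=\F a(\omega)a_0^{-1}$. By Lemma 5, $\|w\|=O_p(p^{-1/2})$. Its columns lie in a deterministic space of dimension $2N$, so $w'Gw=O_p(1/p)$. The filter $aa_0^{-1}-w$ has leading coefficient $I_N$ and annihilates $h$. Since $w'Ga=0$,
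\[
\wh\Omega(\varepsilon+th)\le\wh\Omega(\varepsilon)+w'Gw\qquad\text{for all }t .
\]
Hence $\sup_tF(t)=O_p(1)$, a contradiction. Therefore $c_2>1$.\qed

\subsection{Proofs of Theorems 2 and 3}

Fix a small $\delta>0$. Let $\G_\delta$ be the overwhelming event on which $\|H\|$, $\|M^{-1}\|$, $\sup\|\F a\|$ and $\sup\|\F y\|$ are at most $T^\delta$. For a series $\xi$, let $\Delta$ be the matrix $S$ built from $H(\xi)$. On $\G_\delta$ we have $\|\Delta x\|\le CT^{\delta-1/2}\|\xi\|$. Differentiating $a_0=-\delta_0'M^{-1}\delta_0$ twice gives
\[
\xi'\nabla^2\mathcal L\,\xi=\tr(a_0^{-1}x'\Delta M^{-1}\Delta x)+\tfrac12\tr\{(a_0^{-1}x'\Delta x)^2\}.
\]
Thus, at $e^\circ$,
\begin{equation}\label{deriv}
\|\nabla\mathcal L\|\le T^{-1/2+C\delta},\qquad\|\nabla^2\mathcal L\|\le T^{-1+C\delta},
\end{equation}
where $C$ does not depend on $\delta$. The same bounds hold on the support of the cutoff $\zeta(e)=(1-T\operatorname{dist}(e,\G_\delta))_+$. Its gradient is at most $T$ and vanishes almost everywhere on $\G_\delta$, so terms containing it are negligible in every $L^q$. The function $\zeta\gamma_s$ is odd in $e$. By (\ref{poin}) and (\ref{deriv}),
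\begin{equation}\label{maxg}
\max_s\|\gamma_s\|\overset{p}{\to}0 .
\end{equation}

\emph{The score.} Write $\mathcal M(\beta)=\mathcal L(Y^\circ-X^\circ\beta)$, and let $\Gamma$ be the covariance matrix of $e=(e_1',\dots,e_T')'$. Put $\gamma^O=T^{-1/2}e$ and $\gamma^G=T^{-1/2}\Gamma^{-1}e$. Up to boundary terms that vanish in $L^2(d\omega)$, their transforms are $A^{-1}D$ and $A^*D$. For a series $z$, let $\mathcal S(z)=\sum_s(X_s-\ex X_s)'z_s$. Up to $o_p(1)$,
\[
\sqrt T(\wh\beta^{OLS}-\beta_0)=M_X^{-1}\mathcal S(\gamma^O),\quad
\sqrt T(\wh\beta^{GLS}-\beta_0)=\mathcal I^{-1}\mathcal S(\gamma^G),\quad
-\sqrt T\nabla\mathcal M(\beta_0)=\mathcal S(\gamma).
\]
The first two are the usual expansions, and the third uses $\F\gamma(0)=O_p(T^{C\delta})$.

Given $e$, these are weighted sums of the $\eta_t$. Their weights are uniformly small by (\ref{maxg}), so the Lindeberg theorem applies. The conditional covariances are integrals of products of the transforms against the spectral density of $X_t$. By Lemma 6, $\F(\gamma-\gamma^G)$ may be replaced by $A^*(\F\gamma^w-D)$. The products of $\F\gamma^w-D$ with $D^*$ and with its own adjoint average to $0$ and $(c_2-1)I_N$. Hence
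\[
Z_T:=\mathcal I^{-1}\mathcal S(\gamma-\gamma^G)\overset{d}{\to}\mathcal N(0,(c_2-1)V_G),
\]
jointly with, and independently of, the OLS and GLS estimators. The same calculation shows that those two have asymptotic covariance $V_G$.

\emph{The curvature.} Fix $v\in\mathbb R^K$, let $\xi_t=(X_t-\ex X_t)v$, and let $\Gamma_\xi$ be the covariance matrix of $\xi$. Write $\mathcal L^\circ(e)=\mathcal L(e^\circ)$. By Assumption 2, $\operatorname{Var}(\xi'B\xi)\le C\|B\|_{HS}^2$ for deterministic $B$, where $HS$ denotes the Hilbert--Schmidt norm. By (\ref{deriv}), $\|\nabla^2\mathcal L^\circ\|_{HS}^2\le T^{-1+C\delta}$. So
\[
v'\nabla^2\mathcal M(\beta_0)v=\tr(\Gamma_\xi\nabla^2\mathcal L^\circ)+o_p(1).
\]
For a standard normal vector $z$ and a vector field $F$ with Jacobian $\partial F$, integration by parts gives
\[
\ex(z'F-\operatorname{div}F)^2\le\ex\|F\|^2+\ex\|\partial F\|_{HS}^2 .
\]
Take $z=\Gamma^{-1/2}e$ and $F=\zeta\,\Gamma^{-1/2}\Gamma_\xi\nabla\mathcal L^\circ$. The right side tends to zero by (\ref{deriv}). Lemma 6 then gives
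\[
\tr(\Gamma_\xi\nabla^2\mathcal L^\circ)=\gamma^{G\prime}\Gamma_\xi\gamma+o_p(1)\overset{p}{\to}\int\tr(Af_vA^*)=v'\mathcal Iv .
\]
Thus $\nabla^2\mathcal M(\beta_0)\to\mathcal I$ in probability.

\emph{The matrix used by the CO step.} Let $\wh J(\beta)$ be the matrix in (\ref{co}) when the VAR is fitted to $Y^\circ-X^\circ\beta$. Let $\bar X(\beta)$ and $\bar\varepsilon(\beta)$ be the averages of $\sum_j\wh A_jX_{t-j}^\circ$ and $\wh\varepsilon_t$ over $t>p$. At $\beta_0$ both averages are $O_p(T^{-1/2+C\delta})$. For $\bar\varepsilon$ this follows from the bound on $\F y(0)$. For $\bar X$ it follows from the bound on $\F a$ by conditioning on $e$.

The quadratic form $n^{-1}\sum_{t>p}\|\wh\Omega^{-1/2}\sum_j\wh A_j\xi_{t-j}\|^2$ has operator norm at most $T^{-1+C\delta}$ on $\G_\delta$ and conditional mean $\int\tr(\wh f^{-1}f_v)$. Demeaning $\xi$ changes it by $o_p(1)$. The variance bound above and Theorem 1(ii) give $\wh J(\beta_0)\to c_1\mathcal I$ in probability.

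\emph{The iteration.} By (\ref{fit}) and (\ref{ident}), one round of (\ref{co}) is the map
\[
\beta\mapsto\beta-\wh J(\beta)^{-1}\bigl\{\nabla\mathcal M(\beta)+\bar X(\beta)'\wh\Omega(\beta)^{-1}\bar\varepsilon(\beta)\bigr\}.
\]
Symmetrization and the Salem--Zygmund bound for trigonometric polynomials with random signs give $\ex\sup_\omega\|\sum_{t=1}^T\eta_te^{\ii t\omega}\|\le C\sqrt{T\log T}$. Hence $\sup_{\|v\|=1}\|H(X^\circ v)\|=O_p(\sqrt{\log T})$.

On the ball $\|\beta-\beta_0\|\le T^{-2/5}$ we therefore have $\|M^{-1}\|\le2T^\delta$ with probability tending to one. The derivatives up to order three of $\mathcal M$, $\wh J$, $\wh\Omega^{-1}$, $\bar X$ and $\bar\varepsilon$ are then $O_p(T^{C\delta})$, uniformly on the ball. It follows that $\nabla\mathcal M$, $\bar X$ and $\bar\varepsilon$ are $O_p(T^{-2/5+C\delta})$ there, while $\nabla^2\mathcal M\to\mathcal I$ and $\wh J\to c_1\mathcal I$ uniformly. So the Jacobian of the map is $\lambda I_K+o_p(1)$, uniformly on the ball.

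The map moves $\beta_0$ by $T^{-1/2}\{(1-\lambda)\mathcal I^{-1}\mathcal S(\gamma)+o_p(1)\}$. With probability tending to one it is thus a contraction of the ball, and the ball contains $\wh\beta^{OLS}$. For each finite $m$,
\[
\sqrt T(\wh\beta^{(m)}-\beta_0)=\lambda\sqrt T(\wh\beta^{(m-1)}-\beta_0)+(1-\lambda)\mathcal I^{-1}\mathcal S(\gamma)+o_p(1),
\]
and the fixed point satisfies $\sqrt T(\wh\beta^{(\infty)}-\beta_0)=\mathcal I^{-1}\mathcal S(\gamma)+o_p(1)$. This proves (\ref{main}) and (\ref{var}).

Theorem 3 follows because $\wh J_m\to c_1\mathcal I$ and $n/T\to1-b$. Corollary 2 follows from Theorem 1(i) and the fact that the law of $(\wh\beta^{(m)}-\beta_0,\wh J_m)$ does not depend on $\beta_0$.\qed

\end{document}
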